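\documentclass[11pt,a4paper]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\usepackage[T1]{fontenc}
\usepackage{lmodern}
\usepackage[hidelinks]{hyperref}

\newcommand{\bR}{\mathbb{R}}
\newcommand{\bE}{\mathbb{E}}
\newcommand{\bP}{\mathbb{P}}
\newcommand{\bA}{\mathbb{A}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cK}{\mathcal{K}}
\newcommand{\cM}{\mathcal{M}}
\newcommand{\cX}{\mathcal{X}}
\newcommand{\J}{\mathsf{J}}
\newcommand{\KL}{D_{\rm KL}}
\DeclareMathOperator{\Var}{Var}
\allowdisplaybreaks[3]

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{assumption}[theorem]{Assumption}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

\title{Inverse-Population Nash Bounds for Nonconvex Games\\ with Dispersed Types}
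\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We bound the gain from a fully informed deviation against mean field
policies in nonlinear $N$-player games with controlled diffusion. The
coefficients are bounded and smooth, the action set is compact, and an
empirical average enters the drift, the diffusion and the costs. Each
policy uses the player's own type and noise. No convexity, monotonicity
or uniqueness is assumed. Without entropy regularization the gain can be
of order $N^{-1/2}$. We show in two settings that dispersed types restore
the order $1/N$ on average over types, uniformly in the entropy weight
$\gamma\in[0,1]$. In the first, the dynamics are uniformly elliptic, and
the action enters through finitely many features and changes the
covariance only slightly. One cost parameter per feature, with a bounded
density and a suitable time profile, is then enough. In this class the
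worst-case averaged gain has the exact order
$\min\{N^{-1/2},[N(\gamma+\tau)]^{-1}\}$, where $\tau$ is the spread of
the types. In the second setting, each type contains a Brownian offset of
the empirical average, and neither ellipticity nor smallness is needed.
At a fixed $\gamma>0$, ellipticity alone gives the order $1/N$ for every
type of the deviating player.
\end{abstract}

\section{Introduction}
\label{sec:intro}

A mean field policy is optimal against a deterministic forecast of the
population. With $N$ players the forecast is wrong by about $N^{-1/2}$,
and a player who watches the others can react to the error. For
entropy-regularized linear-quadratic (LQ) games with continuous types,
Liu \cite{Liu26} showed that this reaction is worth only $O(1/N)$. We ask
what squares the rate, and whether the squared rate survives in nonlinear
games whose best responses may jump.

The approximate Nash property is the basic justification of mean field
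games \cite{HMC06,LL07}. Huang, Malham\'e and Caines \cite{HMC06} obtain
an error of order $N^{-1/2}$. Carmona and Delarue \cite{CD13} obtain a
dimension-dependent rate for general measure dependence. Lacker
\cite{Lac20}, and Djete and Touzi \cite{DT26}, prove that the error
vanishes under weak assumptions or in stronger norms, for uncontrolled
diffusions.

The order $1/N$ has required more structure. Kolokoltsov, Li and Yang
\cite{KLY11} derive it from weak error estimates, for smooth feedbacks and
deviations based on the player's own state. Under monotonicity, a smooth
solution of the master equation approximates finite-player values to this
order \cite{CDLL19}. Bayraktar and Horikawa \cite{BH26} give convergence
rates for equilibria of monotone games with volatility control. Huang and
Yang \cite{HY21} prove a $1/N$ Nash bound against fully informed
deviations in homogeneous LQ games.

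Entropy regularization \cite{WZZ20,GXZ22} makes best responses smooth. For
regularized finite-state games, Guan et al.\ \cite{GZPT21} give an
$N^{-1/2}$ bound. Liu \cite{Liu26} treats scalar LQ games in which both
the action and the empirical mean enter the diffusion. His bound is $1/N$
plus a squared consistency residual. It rests on Riccati equations and a
strictly positive quadratic action cost, and it makes no use of the spread
of the types.

We show that this spread can take the place of both convexity and entropy.
Our games have bounded smooth coefficients and a compact action set, in
any state dimension. There are three results.
\begin{enumerate}
\item Suppose the dynamics are uniformly elliptic, and the action enters
through finitely many features, as it does for any finite action set.
Suppose also that the action changes the covariance by a small amount. Its
effect on the drift is unrestricted. Let each feature carry a private cost
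$e^{-\beta t}\eta_k$, where $\beta$ is large enough and $\eta$ has a
bounded density at scale $\tau$. Then the gain is $O(1/N)$ for almost
every own type, and its average is $O(1/(\tau N))$, at every temperature
$\gamma\in[0,1]$ (Theorem~\ref{thm:finite}). The worst case of the average
has order $\min\{N^{-1/2},[N(\gamma+\tau)]^{-1}\}$
(Proposition~\ref{prop:temperature}). Thus the spread of the types adds to
the temperature.
\item Suppose each player experiences the empirical average through a
private offset path of Brownian roughness, known to that player in
advance. Then the averaged bound holds without ellipticity, features or
smallness (Theorem~\ref{thm:path}).
\item At a fixed positive temperature, ellipticity alone gives the order
$1/N$ for every own type (Theorem~\ref{thm:entropy}). This is a nonlinear
counterpart of \cite[Corollary~4.2]{Liu26}.
\end{enumerate}

That random payoffs smooth best responses in static games is an idea of
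Harsanyi \cite{Har73}. Hofbauer and Sandholm \cite{HS02} relate it to
regularization, and Kalai \cite{Kal04} studies fully informed deviations
in large games. In a static perturbed game the random payoffs span every
direction in which the opponents can move a player's payoff. In the first
result they do not, since the fluctuation is a path that also perturbs the
dynamics, while $\eta$ has finitely many coordinates. Our main step
(Proposition~\ref{prop:wave}) bounds the curvature of the value in every
direction of the mean path by its curvature in $\eta$, uniformly in
$\gamma$. The latter is integrable because the value is concave in $\eta$.

The results have limits. The coefficients are bounded, so the LQ model
itself is not a special case. In the first two results a policy uses the
player's own noise, and the bound cannot be uniform over types. We do not
know whether smallness can be removed from the first result in general,
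although we remove it in a subclass with one feature.

Section~\ref{sec:game} describes the game, and Section~\ref{sec:policy}
the mean field policies. The Nash bounds are stated and proved in
Section~\ref{sec:performance}. Section~\ref{sec:temperature} gives the
matching lower bound, and Section~\ref{sec:degenerate} shows that the
first result needs ellipticity. Section~\ref{sec:conclusions} sums up.

\section{Game and Information}
\label{sec:game}

\paragraph{Notation.}
Matrices carry the Frobenius norm, $a:a'=\operatorname{tr}(aa')$, and
$\J\psi=(D\psi,D^2\psi)$ collects the first two spatial derivatives. For a
path $\xi$ on $[0,T]$, set
\[
\|\xi\|_*=\|\xi\|_\infty+\sup_{s\ne t}\frac{|\xi(t)-\xi(s)|}{|t-s|^{1/4}}.
\]
The spaces $C^\alpha$ and $C^{2+\alpha}$ are the parabolic H\"older spaces
of bounded functions, for the distance $\max\{|t|^{1/2},|x|\}$. Their
norms are $\|\cdot\|_\alpha$ and $\|\cdot\|_{2+\alpha}$, and
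$[\cdot]_\alpha$ is the seminorm.

\medskip
Fix a horizon $T$ and a temperature $\gamma\in[0,1]$. The action set $\bA$
is a compact metric space, and $\nu$ is a probability on $\bA$ with full
support. Types lie in a Polish space $\Theta$. Sampled types are
independent with law $F$.

\begin{assumption}
\label{ass:basic}
Let $x\in\bR^d$, $y\in\bR^{d'}$ and $u\in\bA$. The functions $b,\sigma,f$
of $(t,x,y,u,\theta)$, the function $g(x,y,\theta)$ and the map
$h:\bR^d\to\bR^{d'}$ are Borel and bounded, with bounded derivatives in
$(x,y)$ up to order three. They are continuous in $\theta$, uniformly in
the other variables. The initial state $x_0$ is common to all players.
\end{assumption}

This assumption is in force throughout. Here $b\in\bR^d$ and
$\sigma\in\bR^{d\times d}$. Put $a=\sigma\sigma^\top/2$ and
$L^u=a:D^2+b\cdot D$.

As in \cite{WZZ20,Liu26}, a player chooses an action law
$\pi\in\mathcal P(\bA)$, and the drift, covariance and running cost are
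averaged under $\pi$. We write $b(\dots,\pi,\theta)$ and
$f(\dots,\pi,\theta)$ for these averages. To realize the covariance, fix a
Borel map $Q$ such that $Q(\pi,\cdot)$ sends Lebesgue measure on $(0,1)$
to $\pi$. Define a Hilbert--Schmidt operator on $L^2((0,1);\bR^d)$ by
\[
\Sigma(t,x,y,\pi,\theta)k=\int_0^1\sigma(t,x,y,Q(\pi,s),\theta)k(s)\,ds .
\]
Then $\Sigma\Sigma^*=\int\sigma\sigma^\top d\pi$, and $\Sigma$ inherits
the bounds of Assumption~\ref{ass:basic}. If $a$ is uniformly elliptic,
the matrix square root of $\int\sigma\sigma^\top d\pi$ has the same
properties and can be used instead.

Player $j$ has a cylindrical Brownian motion $W^j$ and a uniform random
seed $U^j$. All of these are independent. For fixed types
$\theta^N=(\theta_1,\dots,\theta_N)$ the states solve
\begin{equation}
\label{eq:state}
dX^j_t=b(t,X^j_t,Y^N_t,\pi^j_t,\theta_j)\,dt
+\Sigma(t,X^j_t,Y^N_t,\pi^j_t,\theta_j)\,dW^j_t,\qquad
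Y^N_t=\frac1N\sum_{j=1}^Nh(X^j_t).
\end{equation}
Player $i$ minimizes
\begin{equation}
\label{eq:cost}
J_i^N=\bE\left[\int_0^T\bigl(f(t,X^i_t,Y^N_t,\pi^i_t,\theta_i)
+\gamma\KL(\pi^i_t\|\nu)\bigr)dt+g(X^i_T,Y^N_T,\theta_i)\right].
\end{equation}
The expectation is over seeds and noises. At $\gamma=0$ the entropy term
is absent, and strict controls are included. All controls are required to
have finite cost.

Let $\mathcal A$ be the set of controls that are progressively measurable
for a single pair $(U,W)$. A \emph{policy} is a jointly measurable family
$\widehat\pi=(\widehat\pi^\theta)_{\theta\in\Theta}$ in $\mathcal A$.
Player $j$ follows it by applying $\widehat\pi^{\theta_j}$ to $(U^j,W^j)$,
and so uses no information about the others.

A deviation may use all types, all seeds and the past of all noises. This
covers every feedback on the state histories whose closed loop has a
strong solution. The full-information gain and its average are
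\begin{equation}
\label{eq:gain}
\varepsilon_{i,N}(\theta^N)=J_i^N(\widehat\pi)-\inf_{\pi}J_i^N(\pi,\widehat\pi_{-i}),
\qquad
\cE_N=\int\varepsilon_{i,N}\,dF^{\otimes N}.
\end{equation}
The integral may be read as an outer integral, since all our bounds on
$\varepsilon_{i,N}$ are Borel. It includes the deviator's own type.

\section{Mean Field Policy}
\label{sec:policy}

\subsection{Control for a Prescribed Mean}

Let $y$ be a continuous path and $\pi\in\mathcal A$. Replacing $Y^N$ by
$y$ in \eqref{eq:state} and \eqref{eq:cost} defines a one-player cost
$J^\theta(\pi;y)$, with value
\[
v_\theta(y)=\inf_{\pi\in\mathcal A}J^\theta(\pi;y).
\]
Fix $M\ge\sup|L^uh|$. An \emph{input} is an $M$-Lipschitz path $m$ with
$m(0)=h(x_0)$. Constants $C$ may depend on $T$, $M$, the dimensions and
the constants in the assumptions. They do not depend on $N$, $\gamma$, the
spread $\tau$ introduced below, the types, the input or the policy.
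Dependence on $\gamma$ is written $C_\gamma$.

\begin{lemma}
\label{lem:stability}
For all $\pi\in\mathcal A$ and continuous paths $y,\xi$,
\begin{align*}
|J^\theta(\pi;y+\xi)-J^\theta(\pi;y)|&\le C\|\xi\|_\infty,\\
|J^\theta(\pi;y+\xi)+J^\theta(\pi;y-\xi)-2J^\theta(\pi;y)|&\le C\|\xi\|_\infty^2 .
\end{align*}
\end{lemma}

\begin{proof}
The entropy terms cancel, because the process $\pi$ is fixed. Let $X^\pm$
and $X$ be the states for $y\pm\xi$ and $y$. The Burkholder--Davis--Gundy
(BDG) and Gronwall inequalities give
$\bE\sup_t|X^\pm-X|^4\le C\|\xi\|_\infty^4$, and hence the first bound.
Put $S=X^++X^--2X$. If $\psi$ is one of $b,\Sigma,f,g$, Taylor's formula
gives
\[
|\psi(X^+,y+\xi)+\psi(X^-,y-\xi)-2\psi(X,y)|
\le C\bigl(|S|+|X^+-X|^2+|X^--X|^2+|\xi|^2\bigr).
\]
For $b$ and $\Sigma$ this yields $\bE\sup_t|S|^2\le C\|\xi\|_\infty^4$.
For $f$ and $g$ it then yields the second bound.
\end{proof}

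For an input $m$, define the second difference
\begin{equation}
\label{eq:D}
\cD_\theta(\xi)=2v_\theta(m)-v_\theta(m+\xi)-v_\theta(m-\xi).
\end{equation}
By the lemma, $v_\theta$ is Lipschitz and
\begin{equation}
\label{eq:D-trivial}
-C\|\xi\|_\infty^2\le\cD_\theta(\xi)\le C\|\xi\|_\infty .
\end{equation}
Our task will be to make the upper bound quadratic.

\subsection{Verification}

\begin{assumption}
\label{ass:elliptic}
There is $\lambda>0$ with $\lambda I\le a\le\lambda^{-1}I$. The functions
$b,\sigma,f,g$ are smooth in $(t,x,y)$, and each derivative is bounded.
They are continuous in $u$, uniformly in the other variables.
\end{assumption}

For $\gamma>0$ and $Z\in C(\bA)$ put
\[
\Phi_\gamma(Z)=-\gamma\log\int e^{-Z/\gamma}d\nu
=\min_\pi\Bigl\{\int Z\,d\pi+\gamma\KL(\pi\|\nu)\Bigr\}.
\]
The minimizer is the Gibbs law $\pi^*\propto e^{-Z/\gamma}\nu$. For a
fixed type and path $y$, the HJB equation is
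\begin{equation}
\label{eq:HJB}
\partial_tV+\Phi_\gamma(Z)=0,\qquad
Z(t,x,u)=L^uV+f,\qquad V(T,x)=g(x,y(T),\theta),
\end{equation}
with all coefficients evaluated at $y(t)$.

We use the Evans--Krylov theorem in the following form \cite{Wang92,Kry18}.
Let $\mathcal F(t,x,P)$ be concave and Lipschitz in the jet $P=\J V$,
uniformly elliptic with constants $\lambda,\lambda^{-1}$, and bounded at
$P=0$. Suppose $[\mathcal F(\cdot,P)]_{1/2}\le C(1+|P|)$. There is
$\alpha=\alpha(d,\lambda)\in(0,1/2)$ such that
$\partial_tV+\mathcal F=0$, with terminal data in $C_b^3$, has a unique
solution in $C^{2+\alpha}$. Its norm is bounded in terms of $T$ and the
listed constants. We fix this $\alpha$.

\begin{lemma}
\label{lem:verification}
Under Assumption~\ref{ass:elliptic}, let $m$ be an input and
$\|y-m\|_*\le1$. For $0<\gamma\le1$, equation \eqref{eq:HJB} has a unique
solution in $C^{2+\alpha}$, and
\[
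\|V\|_{2+\alpha}\le C,\qquad V(0,x_0)=v_\theta(y).
\]
Every spatial derivative of $V$ lies in $C^{2+\alpha}$, with a bound
depending on $\gamma$ and on its order. As $\gamma\downarrow0$, the value
converges to the value at $\gamma=0$, uniformly in $\theta$ and $y$.
\end{lemma}

\begin{proof}
The map $\Phi_\gamma$ is concave, and $\Phi_\gamma(Z)-\Phi_\gamma(Z')$
lies between the minimum and the maximum of $Z-Z'$. The hypotheses above
therefore hold uniformly in $\gamma$. Further spatial regularity follows
by differentiating the equation in $x$ and using Schauder estimates.
It\^o's formula gives
\[
J^\theta(\pi;y)-V(0,x_0)
=\bE\int_0^T\Bigl[\int Z\,d\pi_t+\gamma\KL(\pi_t\|\nu)-\Phi_\gamma(Z)\Bigr](t,X_t)\,dt\ge0 .
\]
Take $\pi_t=\pi^*(t_k,X_{t_k})$ on the intervals $[t_k,t_{k+1})$ of a
grid. The integrand is then at most
$2\sup_u|Z(t,X_t,u)-Z(t_k,X_{t_k},u)|$, whose mean vanishes with the mesh.
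Hence $V(0,x_0)=v_\theta(y)$.

The functions $Z(t,x,\cdot)$ are equicontinuous, uniformly in
$\gamma,\theta,y$, and $\nu$ has full support. Thus
$\Phi_\gamma(Z)\le\min Z+o(1)$ uniformly as $\gamma\downarrow0$. The same
It\^o formula shows that every unregularized cost is at least
$V(0,x_0)-o(1)$. Conversely, the value at $\gamma=0$ is at most
$V(0,x_0)$, because relative entropy is nonnegative.
\end{proof}

\subsection{Consistency}

Fix an input $m$ and a policy $\widehat\pi$. Let $X^\theta$ be the state
under $\widehat\pi^\theta$ and $m$, and define
\[
e(\theta)=J^\theta(\widehat\pi^\theta;m)-v_\theta(m),\qquad
\mu_\theta(t)=\bE h(X^\theta_t),\qquad
\bar e=\int e\,dF,\qquad \bar\mu=\int\mu_\theta\,F(d\theta).
\]
The pair is \emph{consistent} if $\bar\mu=m$. It is a mean field
equilibrium if also $e=0$. Optimal controls in $\mathcal A$ need not
exist, so we allow a tolerance.

\begin{proposition}
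\label{prop:consistency}
For every $\epsilon>0$ there is a consistent pair with
$\sup_\theta e(\theta)\le\epsilon$.
\end{proposition}

\begin{proof}
The inputs form a compact convex set in the supremum norm. Choose a finite
$\epsilon$-net $(m_k)$, and a continuous partition of unity $(\chi_k)$
with $\chi_k(m)=0$ when $\|m-m_k\|_\infty>2\epsilon$. The cost
$J^\theta(\pi;m_k)$ is continuous in $\theta$ uniformly in $\pi$, and
$\Theta$ is separable. So there is a policy $\pi_k$, constant on the cells
of a countable Borel partition of $\Theta$, that is $\epsilon$-optimal for
$m_k$ at every type.

Given $m$, split the seed into two independent seeds. Use the first to
select $k$ with probability $\chi_k(m)$, and the second to run $\pi_k$. By
Lemma~\ref{lem:stability} this policy has $e\le C\epsilon$. Its mean
$\bar\mu$ is an input by It\^o's formula, and it depends continuously on
$m$. Schauder's theorem gives a fixed point. Finally rescale $\epsilon$.
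\end{proof}

\section{Finite-Population Performance}
\label{sec:performance}

Fix any input and any policy. Following \cite{Liu26}, we keep the
consistency residual in the bounds, though in a stronger norm. Set
\[
\rho_N=\frac1N+\Bigl\|\frac1N\sum_{j=1}^N\dot\mu_{\theta_j}-\dot m\Bigr\|_{L^2(0,T)}^2,
\qquad
\bar\rho_N=\frac1N+\|\dot{\bar\mu}-\dot m\|_{L^2(0,T)}^2 .
\]
The derivatives $\dot\mu_\theta$ are bounded by $M$. Independence of the
opponents' types therefore gives, for every $\theta_i$,
\begin{equation}
\label{eq:rho-average}
\int\rho_N\,dF^{\otimes(N-1)}\le C\bar\rho_N .
\end{equation}

The first theorem concerns finitely many dispersed parameters.

\begin{assumption}
\label{ass:features}
Types have the form $\theta=(\vartheta,\eta)$ with $\eta\in[-1,1]^n$, and
$\eta$ enters only $f$. There are $\beta>0$ and
$\varphi_1,\dots,\varphi_n\in C(\bA)$ with $\sum_k|\varphi_k|\le1$ such
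that
\begin{gather*}
a=a_0+\sum_{k=1}^n\varphi_k(u)a_k,\qquad
b=b_0+\sum_{k=1}^n\varphi_k(u)b_k,\\
f=f_0+\widetilde f(t,x,u,\vartheta)+\sum_{k=1}^n\varphi_k(u)\bigl(f_k+e^{-\beta t}\eta_k\bigr).
\end{gather*}
The functions $a_k,b_k,f_k$ of $(t,x,y,\vartheta)$ are bounded and smooth
in $(t,x,y)$, with bounded derivatives, and
$\lambda I\le a_0\le\lambda^{-1}I$.
\end{assumption}

For a finite action set, take the indicators of all actions but one. The
dynamics are then unrestricted, and $\eta_k$ is a persistent private cost
of action $k$. For $\tau\in[0,1]$, we call $F$ \emph{$\tau$-dispersed} if
the conditional law of $\eta$ given $\vartheta$ is at most $K$ times the
uniform law on $[-\tau,\tau]^n$. Here $K$ is a fixed constant.

\begin{theorem}
\label{thm:finite}
There are $\delta=\delta(d,\lambda)>0$ and $\beta_0<\infty$ with the
following property, where $\beta_0$ also depends on $T$, $M$ and the
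bounds for $a_k,b_k$. Let Assumptions~\ref{ass:basic}, \ref{ass:elliptic}
and \ref{ass:features} hold, together with one of these conditions:
\begin{itemize}
\item[\rm(a)] $|a_k|\le\delta$ for $1\le k\le n$, and $\beta\ge\beta_0$;
\item[\rm(b)] $n=1$, the coefficients $a_0,a_1,b_0,b_1$ do not depend on
$(t,x,y)$, and $f_1$ does not depend on $y$.
\end{itemize}
Let $F$ be $\tau$-dispersed with $0<\tau\le1$, and let $\gamma\in[0,1]$.
Then for all $N\ge2$,
\begin{equation}
\label{eq:main}
\cE_N\le2\bar e+\frac C\tau\,\bar\rho_N .
\end{equation}
Moreover, there is a Borel function $\Lambda:\Theta\to[1,\infty]$,
depending on $m$ and $\gamma$, such that $F(\Lambda>s)\le C/(\tau s)$ for
$s>0$ and
\begin{equation}
\label{eq:main-pointwise}
\varepsilon_{i,N}(\theta^N)\le2e(\theta_i)+\Lambda(\theta_i)\rho_N
\qquad\text{for all }N\ge2,\ i\le N,\ \theta^N\in\Theta^N .
\end{equation}
\end{theorem}

The smallness in (a) holds trivially for uncontrolled diffusions. In (b)
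the volatility control may be large. The second theorem uses richer types
and needs no structure in the dynamics.

\begin{theorem}
\label{thm:path}
Under Assumption~\ref{ass:basic}, suppose $\theta=(\vartheta,\eta)$ with
$\eta\in C([0,T];\bR^{d'})$. Suppose the coefficients at time $t$ depend
on $(y,\eta)$ only through $y+\eta(t)$. Let the conditional law of $\eta$
given $\vartheta$ be at most $K$ times the law of $\tau B$, where $B$ is a
standard Brownian motion and $0<\tau\le1$. Then \eqref{eq:main} holds for
all $N\ge2$ and $\gamma\in[0,1]$.
\end{theorem}

The third theorem uses entropy instead of dispersion.

\begin{theorem}
\label{thm:entropy}
Under Assumptions~\ref{ass:basic} and \ref{ass:elliptic}, let
$0<\gamma\le1$. For all $N\ge2$, $i$ and $\theta^N$,
\begin{equation}
\label{eq:entropy}
\varepsilon_{i,N}(\theta^N)\le2e(\theta_i)+C_\gamma\rho_N .
\end{equation}
Under Assumption~\ref{ass:features} and condition {\rm(a)}, one can take
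$C_\gamma=C/\gamma$. With the square root realization, \eqref{eq:entropy}
also holds, with $e=0$ and some $C_\gamma$, when each player applies the
Gibbs feedback for $m$ to its actual state.
\end{theorem}

\begin{corollary}
\label{cor:rate}
Take a consistent pair with $e\le1/N$, for example any mean field
equilibrium. Such a pair exists for each $N$. Under the hypotheses of
Theorem~\ref{thm:finite} or Theorem~\ref{thm:path}, we have
$\cE_N\le C/(\tau N)$. If only the opponents' types are averaged, the gain
is at most $C\Lambda(\theta_i)/N$ under the hypotheses of
Theorem~\ref{thm:finite}, and at most $C_\gamma/N$ under those of
Theorem~\ref{thm:entropy}.
\end{corollary}

The corollary follows from the theorems, Proposition~\ref{prop:consistency}
and \eqref{eq:rho-average}. To prove the theorems, we first reduce the gain
to the second difference \eqref{eq:D}. We then compare perturbations of the
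mean with perturbations of the type, and finally integrate over types.

\subsection{The Finite-Player Response and Its Value Gap}

Remove player $i$, and let the other $N-1$ players follow the policy among
themselves. Denote their states by $\widetilde X^j$, and put
\[
\widetilde Y=\frac1{N-1}\sum_{j\ne i}h(\widetilde X^j),\qquad
\xi^N=\widetilde Y-m .
\]
The process $\xi^N$ does not involve $\theta_i$, $U^i$ or $W^i$.

\begin{proposition}
\label{prop:gap}
At fixed types, $\xi^N=A+\cM$, where $A$ is absolutely continuous, $\cM$
is a continuous martingale, and both start at zero. They satisfy
\begin{equation}
\label{eq:fluctuation}
\Bigl|\frac{d\langle\cM\rangle_t}{dt}\Bigr|\le\frac CN,\qquad
\bE\|\dot A\|_{L^2}^2+\bE\|\xi^N\|_*^2\le C\rho_N .
\end{equation}
Moreover,
\begin{equation}
\label{eq:gap}
\varepsilon_{i,N}(\theta^N)\le2e(\theta_i)+\bE\,\cD_{\theta_i}(\xi^N)+C\rho_N .
\end{equation}
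\end{proposition}

\begin{proof}
Let $H_j(t,x,y)$ be the average of $L^uh$ under player $j$'s action law at
time $t$. It is bounded and Lipschitz in $(x,y)$. It\^o's formula gives the
decomposition, with
\[
\dot A_t=\frac1{N-1}\sum_{j\ne i}H_j(t,\widetilde X^j_t,\widetilde Y_t)-\dot m(t).
\]
The bracket bound follows from independence of the noises.

Let $\bar X^j$ be the state driven by the same control and noise as
$\widetilde X^j$, but with the path $m$. Then
$\bE|\widetilde X^j_t-\bar X^j_t|^2\le C\sup_{s\le t}\bE|\xi^N_s|^2$. The
variables $H_j(t,\bar X^j_t,m(t))$ are bounded and independent, with means
$\dot\mu_{\theta_j}(t)$. Therefore
\begin{gather*}
\bE|\dot A_t|^2\le C\Bigl(\frac1N+\Bigl|\frac1N\sum_j\dot\mu_{\theta_j}(t)-\dot m(t)\Bigr|^2
+\sup_{s\le t}\bE|\xi^N_s|^2\Bigr),\\
\sup_{s\le t}\bE|\xi^N_s|^2\le\frac CN+C\int_0^t\bE|\dot A_s|^2ds .
\end{gather*}
Gronwall's inequality gives $\bE\|\dot A\|_{L^2}^2\le C\rho_N$, and
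$\|A\|_*\le C\|\dot A\|_{L^2}$. By BDG,
$\bE|\cM_t-\cM_s|^8\le C|t-s|^4/N^4$. Kolmogorov's criterion then gives
$\bE\|\cM\|_*^2\le C/N$. This proves \eqref{eq:fluctuation}.

Now let player $i$ use any deviation $\pi$ in \eqref{eq:state}. The
opponents' control processes are unchanged, and
\[
|Y^N-\widetilde Y|\le\frac CN+\frac C{N-1}\sum_{j\ne i}|X^j-\widetilde X^j| .
\]
By BDG and Gronwall, $\bE\|Y^N-\widetilde Y\|_\infty^2\le C/N^2$,
uniformly in $\pi$. Replacing $Y^N$ by $\widetilde Y$ in player $i$'s
state equation and cost thus changes that cost by at most $C/N$.

After this replacement, condition on the opponents' seeds and entire noise
paths. Then $\widetilde Y=m+\xi^N$ is deterministic, $(U^i,W^i)$ keeps its
law, and $\pi$ becomes an element of $\mathcal A$. The conditional cost is
at least $v_{\theta_i}(m+\xi^N)$. For the candidate it equals
$J^{\theta_i}(\widehat\pi^{\theta_i};m+\xi^N)$. Suppressing $\theta_i$, we
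get
\[
\varepsilon_{i,N}\le\bE\bigl[J(\widehat\pi;m+\xi^N)-v(m+\xi^N)\bigr]+C/N .
\]
Add the nonnegative term $J(\widehat\pi;m-\xi^N)-v(m-\xi^N)$ inside the
expectation. By Lemma~\ref{lem:stability}, the two costs sum to at most
$2v(m)+2e+C\|\xi^N\|_\infty^2$. This gives \eqref{eq:gap}.
\end{proof}

\subsection{Mean and Type Comparison}

In this subsection Assumption~\ref{ass:elliptic} holds. Fix a type and a
deterministic path $\xi$ with $\|\xi\|_*=1$. For $\gamma>0$ and $|s|\le1$,
let $V$ solve \eqref{eq:HJB} with $y=m+s\xi$, and put
\[
w=V(0,x_0)=v_\theta(m+s\xi).
\]
The equation and its terminal condition define a smooth map of $(V,s)$
between H\"older spaces. Its derivative in $V$ is the terminal value
problem for
\[
\mathcal L=\partial_t+\int L^u\,\pi^*(t,x,du),
\]
which is invertible by Schauder theory \cite{Kry96}. By the implicit
function theorem, $V$ is smooth in $s$ with values in $C^{2+\alpha}$.

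For $G\in C^\alpha$, let $\cK[G]$ be the value at $(0,x_0)$ of the solution
of $\mathcal L\psi=-G$ with $\psi(T)=0$. By the maximum principle $\cK$ is
a positive functional, and $\cK[1]=T$.

A subscript $s$ denotes differentiation in $s$. The first derivative of
$\Phi_\gamma$ is the mean under $\pi^*$, and the second is
$-\gamma^{-1}\Var_{\pi^*}$. Hence
\begin{gather}
\partial_tV_s+\int Z_s\,d\pi^*=0,\qquad Z_s=L^uV_s+L^u_sV+f_s,
\label{eq:first}\\
\mathcal LV_{ss}-\frac1\gamma\Var_{\pi^*}(Z_s)
+\int\bigl(2L^u_sV_s+L^u_{ss}V+f_{ss}\bigr)d\pi^*=0 .\notag
\end{gather}
Both $\J V$ and $V_{ss}(T)$ are bounded by $C$. The maximum principle
gives
\begin{equation}
\label{eq:second}
-w_{ss}\le\frac1\gamma\cK\bigl[\Var_{\pi^*}(Z_s)\bigr]+C\cK\bigl[|\J V_s|^2\bigr]+C .
\end{equation}
The middle term is absent if $a$ and $b$ do not depend on $y$.

Suppose now that Assumption~\ref{ass:features} holds. The formula for $f$
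makes sense for all $\eta\in\bR^n$, and the estimates above are uniform
for $\eta\in[-4,4]^n$. The solution is smooth in $\eta$ for the same
reason as in $s$. Write
\[
L_k=a_k:D^2+b_k\cdot D,\qquad
\bar\varphi_k=\int\varphi_k\,d\pi^*,\qquad
\mathcal L=\partial_t+L_0+\sum_{k\ge1}\bar\varphi_kL_k .
\]
We have $\sum_k|\bar\varphi_k|\le1$, but no modulus of continuity for
$\bar\varphi_k$ that is uniform in $\gamma$.

For data $q_0,\dots,q_n\in C^\alpha$ and $\psi_T\in C^{2+\alpha}(\bR^d)$,
define $\psi$ and its \emph{response} $R=(R_1,\dots,R_n)$ by
\begin{equation}
\label{eq:linear}
(\partial_t+L_0)\psi+q_0+\sum_{k\ge1}\bar\varphi_kR_k=0,\qquad
R_k=L_k\psi+q_k,\qquad\psi(T)=\psi_T .
\end{equation}
Let $R^l$ be the response when $q_l=e^{-\beta t}$ and all other data
vanish. The corresponding solution is $\partial_{\eta_l}V$.

The responses contain second derivatives of solutions to an equation with
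rough coefficients, so Schauder theory gives no bound on them that is
uniform in $\gamma$. The next lemma shows that every response is
nevertheless, at each point, a bounded combination of $R^1,\dots,R^n$.

\begin{lemma}
\label{lem:response}
For suitable $\delta$ and $\beta_0$, condition {\rm(a)} implies the
following. Suppose $\sum_k\|q_k\|_\alpha+\|\psi_T\|_{2+\alpha}\le1$. Then
$\cK[|\J\psi|^2]\le C$, and for every $z\in[0,T)\times\bR^d$ there is
$c\in\bR^n$ with
\begin{equation}
\label{eq:factor}
R(z)=\sum_{l=1}^nc_lR^l(z),\qquad|c|\le C .
\end{equation}
\end{lemma}

\begin{proof}
We will select the type perturbation by a fixed point argument in a space
of functions that vanish at $z$, in the manner of the Lyapunov--Perron
method. Constants $C_0$ depend only on $d$ and $\lambda$.

First subtract the solution $\psi_0$ of $(\partial_t+L_0)\psi_0=-q_0$ with
$\psi_0(T)=\psi_T$. This equation does not involve $\bar\varphi$, so
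$\|\psi_0\|_{2+\alpha}\le C$. The subtraction replaces $q_k$ by
$q_k+L_k\psi_0$ and leaves $R$ unchanged. We may thus assume $q_0=0$ and
$\psi_T=0$.

\emph{Step 1: two standard estimates.}
On $[0,\infty)\times\bR^d$, let $\omega=e^{-t-|x|}dt\,dx$ and
$Q_r=[0,r^2)\times B_r$. Let $|G|_r$ be the root mean square of $G$ over
$Q_r$. Consider
\[
P=\kappa-\partial_t-a_0:D^2-b_0\cdot D,\qquad
\lambda I\le a_0\le\lambda^{-1}I,\qquad [a_0]_{1/2}+\|b_0\|_{1/2}\le1 .
\]
Fix $\kappa=\kappa(d,\lambda)$ large. For $p\in\{2,d+2,2d+4\}$, the map
$P:W^{1,2}_p(\omega)\to L^p(\omega)$ has an inverse $\cG$ of norm at most
$C_0$. If $G$ vanishes after some time, so does $\cG G$. This is the
whole-space theory of \cite[Chapter~5]{Kry08}, applied after conjugating
$P$ by $\exp(-(t+\sqrt{1+|x|^2})/p)$.

If $\psi\in W^{1,2}_2(Q_r)$ and $P\psi=0$ in $Q_r$, with $r\le1$, the
interior estimates of \cite{Kry96,Kry08} give
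\begin{equation}
\label{eq:interior}
\sup_{Q_{r/2}}|\J\psi|+r^{1/2}[\J\psi]_{1/2;Q_{r/2}}\le C_0r^{-2}|\psi|_r .
\end{equation}

\emph{Step 2: an estimate at the origin.}
Let $\cX$ be the Banach space with norm
\[
\|G\|_\cX=\|G\|_{L^2(\omega)}+\sup_{0<r\le1}r^{-\alpha}|G|_r .
\]
We claim that there is a linear map $\Gamma$ from $\cX$ to constant jets
such that
\begin{equation}
\label{eq:pointwise}
|\Gamma G|+\|\J\cG G-\Gamma G\|_\cX\le C_0\|G\|_\cX .
\end{equation}
Estimates of this kind go back to Calder\'on and Zygmund \cite{CZ61}.

Let $\|G\|_\cX=1$ and $r_j=2^{-j}$. Write $G=\sum_{j\ge0}G_j$, where $G_0$
is the part outside $Q_1$ and $G_j$ is the part in
$Q_{r_{j-1}}\setminus Q_{r_j}$. The function $\psi_j=\cG G_j$ satisfies
\begin{equation}
\label{eq:pieces}
\|\psi_j\|_{W^{1,2}_2(\omega)}\le C_0r_j^{\alpha+(d+2)/2}.
\end{equation}
For $j\ge1$ it vanishes when $t\ge4r_j^2$. Integrating $\partial_t\psi_j$
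in time gives $|\psi_j|_{r_j}\le C_0r_j^{2+\alpha}$. For $j=0$ this bound
is immediate. Since $P\psi_j=0$ in $Q_{r_j}$, estimate \eqref{eq:interior}
yields
\[
|\J\psi_j(0)|\le C_0r_j^\alpha,\qquad
|\J\psi_j-\J\psi_j(0)|_r\le C_0r^{1/2}r_j^{\alpha-1/2}\quad\text{if }r_j\ge2r .
\]
If $r_j<2r\le2$, then \eqref{eq:pieces} gives
$|\J\psi_j-\J\psi_j(0)|_r\le C_0r_j^\alpha$. Set
$\Gamma G=\sum_j\J\psi_j(0)$. As $0<\alpha<1/2$, the sum over each of the
two ranges of $j$ is at most $C_0r^\alpha$. The $L^2(\omega)$ part of
\eqref{eq:pointwise} follows from Step~1, because $\omega$ is finite.

\emph{Step 3: rescaling.}
Let $z=(t_*,x_*)$ and $\ell=\sqrt{\kappa/\beta}$. Define $\widehat\psi$ by
\[
\psi(t,x)=\ell^2e^{-\beta t}\,
\widehat\psi\bigl((t-t_*)/\ell^2,(x-x_*)/\ell\bigr),\qquad t\ge t_* .
\]
Let $\widehat q_k$ be $e^{\beta t}q_k$ in the new variables. We keep the
names of the rescaled operators, whose drifts are multiplied by $\ell$.
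The original coefficients are bounded in $C^{1/2}$, because
$\|y-m\|_*\le1$. Given $\delta\le1$, we can therefore choose $\beta_0$ so
that the rescaled ones satisfy
\[
[a_k]_{1/2}+\|b_k\|_{1/2}\le\delta,\qquad0\le k\le n .
\]
Beyond the rescaled terminal time, extend $\widehat\psi$ and
$\bar\varphi_k$ by zero, and extend $a_k,b_k,\widehat q_k$ constantly in
time. Then \eqref{eq:linear} says that $\widehat\psi=\cG G$, where
\begin{equation}
\label{eq:integral}
G=\sum_{k\ge1}\bar\varphi_k\bigl(L_k\cG G+\widehat q_k\bigr).
\end{equation}
Before the terminal time, $L_k\cG G+\widehat q_k$ equals $e^{\beta t}R_k$.

The map $G\mapsto\sum_k\bar\varphi_kL_k\cG G$ has norm at most $C_0\delta$
on each of the three spaces $L^p(\omega)$. Take $C_0\delta\le1/2$. Then
\eqref{eq:integral} has exactly one solution in $L^2(\omega)$, and
$\|\J\widehat\psi\|_{L^{2d+4}(\omega)}\le C$.

Take $z=(0,x_0)$, and apply the same Neumann series with $p=d+2$ to the
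equation that defines $\cK[|\J\psi|^2]$. Since $W^{1,2}_{d+2}(Q_1)$ embeds
in $C(\overline{Q_1})$, we obtain
\[
\cK[|\J\psi|^2]\le C\bigl\||\J\widehat\psi|^2\bigr\|_{L^{d+2}(\omega)}\le C .
\]

\emph{Step 4: choice of $c$.}
Return to a general $z$. Let $\Gamma_kG$ be the number obtained by
applying the coefficients of $L_k$ at the origin to the jet $\Gamma G$.
With $\varrho$ the parabolic distance to the origin, we have for $k\ge1$
\[
|L_k\cG G-\Gamma_kG|\le2\delta\bigl(|\J\cG G-\Gamma G|+\varrho^{1/2}|\Gamma G|\bigr).
\]
The function $\varrho^{1/2}$ lies in $\cX$. By \eqref{eq:pointwise}, the
map $G\mapsto\sum_k\bar\varphi_k(L_k\cG G-\Gamma_kG)$ has norm at most
$C_0\delta$ on $\cX$. Fix $\delta$ so that this norm is also at most
$1/2$. Since $\|\widehat q_k-\widehat q_k(0)\|_\cX\le C$, the equation
\[
G'=\sum_{k\ge1}\bar\varphi_k\bigl(L_k\cG G'-\Gamma_kG'+\widehat q_k-\widehat q_k(0)\bigr)
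\]
has a solution with $\|G'\|_\cX\le C$. Put
$c_k=\widehat q_k(0)+\Gamma_kG'$, so that $|c|\le C$.

Now $G'$ solves \eqref{eq:integral} with data $\widehat q_k-c_k$. By
uniqueness in $L^2(\omega)$, it corresponds to the solution of
\eqref{eq:linear} with data $q_k-c_ke^{-\beta t}$. The response to these
data is $R-\sum_lc_lR^l$. In the rescaled variables, before the terminal
time,
\[
e^{\beta t}\Bigl(R-\sum_lc_lR^l\Bigr)_k
=L_k\cG G'-\Gamma_kG'+\widehat q_k-\widehat q_k(0)\quad\text{a.e.}
\]
The left side is continuous. The right side belongs to $\cX$, so its root
mean square over $Q_r$ tends to zero with $r$. Hence the left side
vanishes at the origin, which is \eqref{eq:factor}.
\end{proof}

\begin{proposition}
\label{prop:wave}
Let Assumptions~\ref{ass:elliptic} and \ref{ass:features} hold, with
condition {\rm(a)} or {\rm(b)}. Let $\|\xi\|_*=1$ and $\gamma\in[0,1]$.
Then $w(\eta,s)=v_{(\vartheta,\eta)}(m+s\xi)$ satisfies
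\begin{equation}
\label{eq:wave}
-w_{ss}\le C\,(1-\Delta_\eta w)
\end{equation}
in the sense of distributions on $(-4,4)^n\times(-1,1)$.
\end{proposition}

\begin{proof}
By Lemma~\ref{lem:verification}, it suffices to treat $\gamma>0$. By
\eqref{eq:first}, $\psi=V_s$ solves \eqref{eq:linear} with
\[
q_k=(L_k)_sV+(f_k)_s,\qquad\psi_T=g_s .
\]
These data have norm at most $C$, because $\|V\|_{2+\alpha}\le C$. Let $R$
be their response. Up to a term that does not depend on $u$, we have
$Z_s=\varphi(u)\cdot R$. Hence $\Var_{\pi^*}(Z_s)=R^\top\mathsf CR$, where
$\mathsf C(t,x)$ is the covariance matrix of $\varphi$ under $\pi^*$.

The parameter $\eta$ enters only the running cost, and does so linearly.
Differentiating \eqref{eq:HJB} twice in $\eta_l$ therefore gives the
identity
\[
-w_{\eta_l\eta_l}=\frac1\gamma\cK\bigl[(R^l)^\top\mathsf CR^l\bigr].
\]
Under (a), Lemma~\ref{lem:response} and Cauchy--Schwarz give
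\begin{equation}
\label{eq:domination}
R^\top\mathsf CR\le C\sum_l(R^l)^\top\mathsf CR^l
\end{equation}
at every point. The lemma also bounds the middle term of
\eqref{eq:second}. Since $\cK$ is positive, \eqref{eq:wave} follows.

Under (b) the middle term is absent, $q_1=0$ and $q_0=(f_0)_s$. By
Lemma~\ref{lem:verification} and Schauder estimates, all functions in
\eqref{eq:linear} are smooth in $x$ with bounded derivatives. The operator
$L_1$ commutes with $\partial_t+L_0$. Applying it to \eqref{eq:linear}
gives
\begin{align*}
(\partial_t+L_0)R+L_1(\bar\varphi_1R)&=-L_1q_0,& R(T)&=L_1g_s,\\
(\partial_t+L_0)R^1+L_1(\bar\varphi_1R^1)&=-\beta e^{-\beta t},& R^1(T)&=e^{-\beta T}.
\end{align*}
The common operator is scalar and has bounded coefficients. Its principal
part is $a_0+\bar\varphi_1a_1\ge\lambda I$. Since $L_1q_0$ and $L_1g_s$
are bounded by $C$, the comparison principle gives $|R|\le CR^1$. This is
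the mechanism behind convexity preservation for diffusions, cf.\
\cite{Hob98}. So \eqref{eq:domination} holds again, and \eqref{eq:wave}
follows as before.
\end{proof}

\subsection{Proofs of the Nash Bounds}

By \eqref{eq:D-trivial}, $\cD_\theta(\xi)\le C\|\xi\|_*^2$ whenever
$\|\xi\|_*\ge1$. For quadratic bounds on $\cD_\theta$ it is thus enough to
consider paths $s\xi$ with $\|\xi\|_*=1$ and $|s|\le1$.

\begin{proof}[Proof of Theorem~\ref{thm:finite}]
Fix $\vartheta$ and $\xi$ with $\|\xi\|_*=1$. For a fixed control, the
cost is a function of $s$ plus a linear function of $\eta$. By
Lemma~\ref{lem:stability} there is $C_1$ such that
\[
\Psi(\eta,s)=-w(\eta,s)+C_1s^2
\]
is a supremum of jointly convex functions, and hence is jointly convex. It
is $T$-Lipschitz in $\eta$. Proposition~\ref{prop:wave} gives
\begin{equation}
\label{eq:Psi}
\Psi_{ss}\le C(1+\Delta_\eta\Psi).
\end{equation}
The second difference $\Psi(\eta,s)+\Psi(\eta,-s)-2\Psi(\eta,0)$ is
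nonnegative, and it is at least $\cD_\theta(s\xi)$.

\emph{The averaged bound.}
Take a smooth $\chi\ge0$ that equals one on $[-1,1]^n$ and is supported in
$[-2,2]^n$. Put $I(s)=\tau^{-n}\int\Psi(\eta,s)\chi(\eta/\tau)\,d\eta$. One
integration by parts in \eqref{eq:Psi} and the Lipschitz bound give
$I''\le C/\tau$. Since $F$ is $\tau$-dispersed, it follows that every path
$\xi$ satisfies
\[
\int\cD_\theta(\xi)\,F(d\theta)\le\frac C\tau\|\xi\|_*^2 .
\]
The process $\xi^N$ does not involve $\theta_i$. We may therefore
integrate \eqref{eq:gap} over $\theta_i$ first and use this bound.
Estimates \eqref{eq:fluctuation} and \eqref{eq:rho-average} then give
\eqref{eq:main}.

\emph{The constant of a type.}
Define
\[
\Lambda_0(\theta)=\sup_{z\ne0}\frac{\Psi(\eta+z,0)+\Psi(\eta-z,0)-2\Psi(\eta,0)}{|z|^2}.
\]
This function does not depend on $\xi$ and is lower semicontinuous in
$\theta$. The quotient is at most $2T/\tau$ when $|z|\ge\tau$.

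Let $\eta\in[-\tau,\tau]^n$ and $r=|z|<\tau$. Subtract from
$\Psi(\cdot,0)$ a supporting affine function at $\eta$. The result is
convex and nonnegative, and it vanishes at $\eta$. Let $S(r)$ be its mean
over the sphere of radius $r$ about $\eta$. By subharmonicity, its supremum
on $\overline{B_r(\eta)}$ is at most $CS(2r)$. Since $S$ is convex and
$S(0)=0$, the divergence theorem gives
\[
S(2r)\le2rS'(2r-)\le Cr^{2-n}\,\Delta_\eta\Psi(\cdot,0)\bigl(B_{2r}(\eta)\bigr).
\]
Hence $\Lambda_0\le2T/\tau+C\mathsf M$, where $\mathsf M$ is the
Hardy--Littlewood maximal function of the measure
$\Delta_\eta\Psi(\cdot,0)$ restricted to $[-3\tau,3\tau]^n$. By the
Lipschitz bound, this measure has mass at most $C\tau^{n-1}$. The weak
type inequality and dispersion give $F(\Lambda_0>s)\le C/(\tau s)$.

\emph{The bound at a fixed type.}
Fix $\eta\in[-1,1]^n$ with $\Lambda_0<\infty$. Subtract from $\Psi$ an
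affine function of $(\eta,s)$ that supports it at $(\eta,0)$. This
preserves \eqref{eq:Psi} and all second differences. Now $\Psi\ge0$ and
$\Psi(\eta+z,0)\le\Lambda_0|z|^2$. Put
$\Omega(r)=\sup_{|s|\le r}\Psi(\eta,s)$. By \eqref{eq:D-trivial},
$\Omega(1)\le C$. For $|s|\le r$, convexity gives
\begin{equation}
\label{eq:joint}
0\le\Psi(\eta+z,s)\le\tfrac12\Psi(\eta+2z,0)+\tfrac12\Psi(\eta,2s)
\le2\Lambda_0|z|^2+\tfrac12\Omega(2r).
\end{equation}
Let $\chi$ now be a smooth even probability density supported in the unit
ball. For $H\ge2$ and $r\le1/H$, define
\[
I(s)=\int\Psi(\eta+Hrz,s)\chi(z)\,dz .
\]
Move the Laplacian in \eqref{eq:Psi} onto $\chi$ and use \eqref{eq:joint}.
On $(-r,r)$ this gives
\[
I''\le C(1+\Lambda_0)+C(Hr)^{-2}\Omega(2r).
\]
We also have $I\ge0$ and $I(0)\le\Lambda_0H^2r^2$. Jensen's inequality
gives $\Psi(\eta,s)\le I(s)\le I(s)+I(-s)$. Therefore
\[
\Omega(r)\le CH^2(1+\Lambda_0)r^2+CH^{-2}\Omega(2r),
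\]
with $C$ independent of $H$. Fix $H$ so that $CH^{-2}\le1/8$. Then
\[
\frac{\Omega(r)}{r^2}\le C(1+\Lambda_0)+\frac12\,\frac{\Omega(2r)}{(2r)^2},
\qquad r\le1/H .
\]
For $1/H<r\le1$ we have $\Omega(r)/r^2\le H^2\Omega(1)\le C$. Iteration
gives $\Omega(r)\le C(1+\Lambda_0)r^2$ for all $r\le1$. Consequently
$\cD_\theta(\xi)\le C(1+\Lambda_0(\theta))\|\xi\|_*^2$ for every path
$\xi$. Proposition~\ref{prop:gap} now gives \eqref{eq:main-pointwise},
with $\Lambda=C(1+\Lambda_0)$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:path}]
Fix the own parameter $\vartheta$ and the opponents' types. Let $B$ be
independent of $\xi^N$. For a continuous path $k$, define
\[
\bar v(k)=\bE\,v_{(\vartheta,0)}(m+k+\tau B).
\]
By \eqref{eq:D-trivial}, $\cD_\theta(\xi)+C\|\xi\|_\infty^2\ge0$. At the
price of the factor $K$ and a term $C\rho_N$, we may thus replace the
conditional law of $\eta$ by the law of $\tau B$. In view of
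Proposition~\ref{prop:gap} and \eqref{eq:rho-average}, it remains to show
\begin{equation}
\label{eq:path-goal}
\bE\bigl[2\bar v(0)-\bar v(\xi^N)-\bar v(-\xi^N)\bigr]\le C\rho_N/\tau .
\end{equation}
This is a path-space form of the fact that Gaussian smoothing turns a
centered perturbation into a second-order one, cf.\ \cite{CNW22}.

Let $A$ be deterministic, with $A(0)=0$ and $\dot A\in L^2$. By the
Cameron--Martin formula and Pinsker's inequality, the laws of $\tau B+A$
and $\tau B$ differ by a signed measure of total variation norm at most
$\|\dot A\|_{L^2}/\tau$. The function
$v_{(\vartheta,0)}(m+k+\cdot)-v_{(\vartheta,0)}(m+\cdot)$ is bounded by
$C\|k\|_\infty$. Hence
\[
|\bar v(A+k)-\bar v(A)-\bar v(k)+\bar v(0)|\le\frac C\tau\|k\|_\infty\|\dot A\|_{L^2}.
\]
Write $\xi^N=A+\cM$, and apply this pathwise to the pairs $(A,\cM)$,
$(-A,-\cM)$ and $(A,-A)$. We obtain
\[
2\bar v(0)-\bar v(\xi^N)-\bar v(-\xi^N)
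\le2\bar v(0)-\bar v(\cM)-\bar v(-\cM)
+\frac C\tau\bigl(\|\dot A\|_{L^2}^2+\|\cM\|_\infty^2\bigr).
\]
By \eqref{eq:fluctuation}, the last term has mean at most $C\rho_N/\tau$.

For the martingale part, put $S_t=d\langle\cM\rangle_t/dt$. By L\'evy's
theorem,
\[
B'=\int(\tau^2I+S_t)^{-1/2}\,d(\tau B\pm\cM)
\]
is a standard Brownian motion. Moreover,
\[
\tau B\pm\cM-\tau B'=\int\bigl[(\tau^2I+S_t)^{1/2}-\tau I\bigr]dB' .
\]
The integrand has norm at most $|S_t|/(2\tau)\le C/(\tau N)$. Since the
value is Lipschitz, Doob's inequality gives
$|\bE\bar v(\pm\cM)-\bar v(0)|\le C/(\tau N)$. This proves
\eqref{eq:path-goal}.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:entropy}]
By \eqref{eq:first}, $\Var_{\pi^*}(Z_s)\le C(1+|\J V_s|^2)$. So
\eqref{eq:second} gives
\[
-w_{ss}\le\frac C\gamma\bigl(1+\cK[|\J V_s|^2]\bigr).
\]
The coefficients of $\mathcal L$ have $C^\alpha$ norm at most $C_\gamma$.
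Schauder estimates for \eqref{eq:first} give $|\J V_s|\le C_\gamma$. Under
(a), Lemma~\ref{lem:response} gives the stronger bound
$\cK[|\J V_s|^2]\le C$. Hence $\cD_\theta(\xi)\le C_\gamma\|\xi\|_*^2$,
with $C_\gamma=C/\gamma$ under (a). Proposition~\ref{prop:gap} gives
\eqref{eq:entropy}.

For the last assertion, substitute the Gibbs feedback for $m$ into the
drift, the diffusion and the running cost, including its entropy term. By
Lemma~\ref{lem:verification}, the resulting functions of $(t,x,y)$ satisfy
the derivative bounds of Assumption~\ref{ass:basic}, with constants
$C_\gamma$. The cost of this feedback is at least $v_\theta(y)$ for every
path $y$, with equality at $y=m$. The proofs of Lemma~\ref{lem:stability}
and Proposition~\ref{prop:gap} therefore apply with these closed-loop
coefficients, for the opponents and for the candidate.
\end{proof}

\begin{remark}
Under (a), the exponential profile is only a convenience. Replace
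$e^{-\beta t}\eta_k$ by a polynomial $\sum_{j\le J}\eta_{kj}t^j$ whose
coefficients are jointly $\tau$-dispersed. For $J$ large, some polynomial
of degree $J$ is as close as we wish to $e^{-\beta_0t}$ in $C^1([0,T])$.
Apply Lemma~\ref{lem:response} to the difference. At each point, the
responses to this polynomial arise from $R^1,\dots,R^n$ through a matrix
within $1/2$ of the identity. Each $R^l$ is thus a bounded combination of
the responses to the new type coordinates. So \eqref{eq:domination} holds
with those responses, and the rest of the proof is unchanged.
\end{remark}

\section{Temperature Dependence}
\label{sec:temperature}

Theorems~\ref{thm:finite} and \ref{thm:entropy} combine into one rate, in
which temperature and spread enter through their sum. Put
\[
r_N(\gamma,\tau)=\min\Bigl\{\frac1{\sqrt N},\ \frac1{N(\gamma+\tau)}\Bigr\},
\qquad\gamma,\tau\in[0,1].
\]

\begin{proposition}
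\label{prop:temperature}
Let Assumptions~\ref{ass:basic}, \ref{ass:elliptic}, \ref{ass:features}
and condition {\rm(a)} hold, and let $F$ be $\tau$-dispersed. Every
consistent pair with $e\le1/N$ satisfies $\cE_N\le Cr_N(\gamma,\tau)$.
Conversely, there is a game in this class, with $\eta$ uniform on
$[-\tau,\tau]$, in which every policy satisfies
$\cE_N\ge c\,r_N(\gamma,\tau)$ for $N\ge N_0$. The constants $c>0$ and
$N_0$ do not depend on $\gamma$ or $\tau$.
\end{proposition}

\begin{proof}
Proposition~\ref{prop:gap} and \eqref{eq:D-trivial} give
$\cE_N\le CN^{-1/2}$. The two theorems give the bounds $C/(\tau N)$ and
$C/(\gamma N)$. Together these prove the upper bound.

For the converse take $d=d'=n=1$, $x_0=0$, $b=0$, $\sigma=\sqrt2$,
$h=\sin$ and $g=0$. Let $\bA=\{-1,1\}$ with $\nu$ uniform, and let
\begin{equation}
\label{eq:example}
f=u\,(y+e^{-\beta t}\eta)\qquad\text{for }|y|\le1,
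\end{equation}
with a smooth bounded extension in $y$. The states are uncontrolled. Write
$Y^N_t+e^{-\beta t}\eta_i=z_t+\zeta_t$, where
\[
z_t=e^{-\beta t}\eta_i+\frac1N\sin X^i_t,\qquad
\zeta_t=\frac1N\sum_{j\ne i}\sin X^j_t .
\]
In the rest of this proof, expectations include the type $\eta_i$. The
variable $\zeta_t$ is symmetric and independent of player $i$'s type, seed
and noise.

The least running cost at price $z$ is
$\phi(z)=-\gamma\log\cosh(z/\gamma)$, which is $-|z|$ at $\gamma=0$. An
informed player attains $\bE\int\phi(z_t+\zeta_t)dt$. Any policy costs at
least $\bE\int\phi(z_t)dt$. Let $L$ be an independent variable with
density $1/(2\cosh^2)$. Then $-\phi''/2$ is the law of $\gamma L$, and
symmetry of $\zeta_t$ gives
\[
\cE_N\ge\int_0^T\bE\bigl[\phi(z_t)-\phi(z_t+\zeta_t)\bigr]dt
=\int_0^T\bE\bigl(|\zeta_t|-|\gamma L-z_t|\bigr)_+dt .
\]
Let $t\ge T/2$ and $s=c_1/\sqrt N$. For $c_1$ small, the Paley--Zygmund
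inequality gives $\bP(|\zeta_t|\ge3s)\ge c$. For $N$ large we have
$1/N\le s$. The integrand is then at least
\[
cs\,\bP\bigl(|\gamma L-e^{-\beta t}\eta_i|\le s\bigr).
\]
The variable in this probability has a symmetric unimodal law, being a sum
of two independent variables with such laws. The probability is therefore
concave in $s$. By Markov's inequality it is at least $1/2$ at
$s=C(\gamma+\tau)$. Hence it is at least $c\min\{1,s/(\gamma+\tau)\}$,
which proves the lower bound.
\end{proof}

At $\gamma=0$, the same computation shows that the type $\eta_i=0$ gains
at least $cN^{-1/2}$, whatever the other types are. The function $\Lambda$
in Theorem~\ref{thm:finite} therefore cannot be replaced by a constant.

\section{A Degenerate Example}
\label{sec:degenerate}

Theorem~\ref{thm:finite} does not follow from dispersion and concavity
alone.

\begin{proposition}
For every $\beta>0$ there is a game with two actions, uncontrolled
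diffusion and $\gamma=0$ that has the following properties. It satisfies
Assumptions~\ref{ass:basic}, \ref{ass:elliptic} and \ref{ass:features},
except for the lower bounds on $a$ and $a_0$. For some $\tau,c>0$ and all
large $N$, every policy has $\varepsilon_{i,N}\ge cN^{-1/2}$ whenever
$|\eta_i|\le\tau$.
\end{proposition}

\begin{proof}
Keep $\bA=\{-1,1\}$ and the cost \eqref{eq:example}. Write
$p_t\in[-1,1]$ for the mean action. The state $(X,X')$ starts at zero and
solves
\[
dX_t=\sqrt2\,dB_t,\qquad dX'_t=e^{-\beta t}p_t\,dt,
\]
with $B$ a Brownian motion. Take $h=\sin(kx)$, where $k>0$ and
$k^2\ne\beta$. Take $g=(x')^2/2$ for $|x'|\le T$, with a smooth bounded
extension. Player $i$'s cost is
\[
\bE\Bigl[\int_0^Tp_tY^N_t\,dt+\eta_iX'_T+\tfrac12(X'_T)^2\Bigr].
\]
The opponents' contribution to $Y^N$ is centered and independent of the
player's own seed and noise. Every policy therefore costs at least
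$-\eta_i^2/2-T/N$.

Put $I_\beta=\int_0^Te^{-\beta t}dt$ and $\tau=\min\{1,I_\beta/2\}$. Since
$k^2\ne\beta$, there is a function $\chi$ supported in $[T/2,T]$ with
\[
|\chi|\le\tfrac12,\qquad\int\chi e^{-\beta t}dt=0,\qquad\int\chi e^{-k^2t}dt>0 .
\]
The deviation $p_t=-\eta_i/I_\beta-\operatorname{sign}(Y^N_{T/2})\chi(t)$
is admissible and gives $X'_T=-\eta_i$. For $t\ge T/2$, the conditional
mean of $Y^N_t$ at time $T/2$ is $e^{-k^2(t-T/2)}Y^N_{T/2}$. The deviation
thus costs $-\eta_i^2/2-c\,\bE|Y^N_{T/2}|$. Finally,
$\bE|Y^N_{T/2}|\ge cN^{-1/2}$.
\end{proof}

\section{Conclusions}
\label{sec:conclusions}

The gain of an informed player is controlled by the curvature of the
one-player value in the mean path. In smooth elliptic games, entropy
bounds this curvature for each type. Under the hypotheses of
Theorem~\ref{thm:finite} or Theorem~\ref{thm:path}, dispersed types bound
it on average, including at zero temperature. It remains open whether
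finitely many dispersed parameters suffice in every uniformly elliptic
game with a large volatility control.

\begin{thebibliography}{99}

\bibitem{BH26} E. Bayraktar and H. Horikawa, Quantitative convergence
rates for extended mean field games with volatility control,
arXiv:2601.07028, 2026.

\bibitem{CZ61} A. P. Calder\'on and A. Zygmund, Local properties of
solutions of elliptic partial differential equations, \emph{Studia Math.}
20 (1961), 171--225.

\bibitem{CDLL19} P. Cardaliaguet, F. Delarue, J.-M. Lasry and P.-L. Lions,
\emph{The Master Equation and the Convergence Problem in Mean Field
Games}, Princeton University Press, 2019.

\bibitem{CD13} R. Carmona and F. Delarue, Probabilistic analysis of
mean-field games, \emph{SIAM J. Control Optim.} 51 (2013), 2705--2734.

\bibitem{CNW22} H.-B. Chen and J. Niles-Weed, Asymptotics of smoothed
Wasserstein distances, \emph{Potential Anal.} 56 (2022), 571--595.

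\bibitem{DT26} M. F. Djete and N. Touzi, On approximate Nash equilibria in
mean field games, arXiv:2601.20910, 2026.

\bibitem{GZPT21} Y. Guan, M. Zhou, A. Pakniyat and P. Tsiotras, Shaping
large population agent behaviors through entropy-regularized mean-field
games, arXiv:2110.07469, 2021.

\bibitem{GXZ22} X. Guo, R. Xu and T. Zariphopoulou, Entropy regularization
for mean field games with learning, \emph{Math. Oper. Res.} 47 (2022),
3239--3260.

\bibitem{Har73} J. C. Harsanyi, Games with randomly disturbed payoffs: a
new rationale for mixed-strategy equilibrium points, \emph{Internat. J.
Game Theory} 2 (1973), 1--23.

\bibitem{Hob98} D. G. Hobson, Volatility misspecification, option pricing
and superreplication via coupling, \emph{Ann. Appl. Probab.} 8 (1998),
193--205.

\bibitem{HS02} J. Hofbauer and W. H. Sandholm, On the global convergence
of stochastic fictitious play, \emph{Econometrica} 70 (2002), 2265--2294.

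\bibitem{HMC06} M. Huang, R. P. Malham\'e and P. E. Caines, Large
population stochastic dynamic games: closed-loop McKean--Vlasov systems
and the Nash certainty equivalence principle, \emph{Commun. Inf. Syst.} 6
(2006), 221--252.

\bibitem{HY21} M. Huang and X. Yang, Linear quadratic mean field games:
decentralized $O(1/N)$-Nash equilibria, \emph{J. Syst. Sci. Complex.} 34
(2021), 2003--2035.

\bibitem{Kal04} E. Kalai, Large robust games, \emph{Econometrica} 72
(2004), 1631--1665.

\bibitem{KLY11} V. N. Kolokoltsov, J. Li and W. Yang, Mean field games and
nonlinear Markov processes, arXiv:1112.3744, 2011.

\bibitem{Kry96} N. V. Krylov, \emph{Lectures on Elliptic and Parabolic
Equations in H\"older Spaces}, American Mathematical Society, 1996.

\bibitem{Kry08} N. V. Krylov, \emph{Lectures on Elliptic and Parabolic
Equations in Sobolev Spaces}, American Mathematical Society, 2008.

\bibitem{Kry18} N. V. Krylov, \emph{Sobolev and Viscosity Solutions for
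Fully Nonlinear Elliptic and Parabolic Equations}, American Mathematical
Society, 2018.

\bibitem{Lac20} D. Lacker, On the convergence of closed-loop Nash
equilibria to the mean field game limit, \emph{Ann. Appl. Probab.} 30
(2020), 1693--1761.

\bibitem{LL07} J.-M. Lasry and P.-L. Lions, Mean field games, \emph{Jpn.
J. Math.} 2 (2007), 229--260.

\bibitem{Liu26} J. Liu, Nash bounds for entropy-regularized
linear-quadratic games with continuous types, arXiv:2611.38871, 2026.

\bibitem{WZZ20} H. Wang, T. Zariphopoulou and X. Y. Zhou, Reinforcement
learning in continuous time and space: a stochastic control approach,
\emph{J. Mach. Learn. Res.} 21 (2020), no.~198, 1--34.

\bibitem{Wang92} L. Wang, On the regularity theory of fully nonlinear
parabolic equations: II, \emph{Comm. Pure Appl. Math.} 45 (1992),
141--178.

\end{thebibliography}

\end{document}
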